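# A Short Proof of the Redundancy Capacity Theorem for On-Line Learning Under a Product Hypotheses Class

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shayovitz and Feder considered on-line learning with finitely many labels, where the features split the labels into independent sub-sequences, each with its own parameter. They showed that for a fixed feature sequence the minimax redundancy is the sum of the capacities of the sub-sequences, and that Bayes mixtures with capacity-achieving priors attain it. We give a short, self-contained proof from the non-negativity and additivity of divergence and one limit. It uses no minimax theorem, Kuhn–Tucker conditions or theorem on parallel channels. The same argument gives the minimax value for an arbitrary parameter set, even when capacity-achieving priors do not exist.**

## I. Introduction

A universal predictor assigns probabilities to the symbols of a sequence, one at a time, knowing only that the source belongs to a given class [1]. Its *redundancy* is its expected log-loss in excess of that of a predictor which knows the source. The Redundancy Capacity theorem of Gallager [2], Davisson and Leon-Garcia [3] and Ryabko [4] identifies the minimax redundancy with the capacity of the channel from the parameter to the data.

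Shayovitz and Feder [5] extended this theorem to on-line learning, for classes in which the feature selects which of $K$ sources emits the next label. Their optimal learner is a product of mixtures, a form used earlier in [6] and [7]. Their proof solves the maximin problem one time step at a time and appeals to the optimality of independent inputs for parallel channels. It then applies a convex-concave minimax theorem to each sub-sequence. Related conditional results appear in [8] and [9].

A second proof can be assembled from Kemperman's theorem, which equates capacity with divergence radius [10], and the additivity of capacity over products [11, Lemma 22]. The difficulty then lies in Kemperman's theorem, whose textbook proof [12] has two stages. The first perturbs an optimal prior to obtain a saddle point. The second treats capacities that are not attained, using Pinsker's inequality and completeness to construct the optimal output distribution. *How much of this is needed for a complete proof of the theorem in [5]?*

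In this paper the proof is reduced to the fact that a prior's own mixture is the best response to that prior. Applied to a product prior, this fact gives the lower bound. Applied to a nearly optimal prior with a small added point mass, it gives the upper bound, in one computation that covers attained and unattained capacities alike.

The ingredients are classical. The perturbation is that of [12], and related game-theoretic arguments appear in [13] and [14]. The inequality it yields goes back to the optimality conditions for capacity [15, Thm. 4.5.1]. Bounding a product problem by product strategies is also standard. When all capacities are attained, our proof amounts to joining these two known arguments, and we claim no new idea for that case. The simplification over [5] is the removal of all three steps listed above. The simplification over the textbook route is smaller: its second stage disappears, because the labels are finite.

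## II. Problem Definition and Main Result

Fix a feature sequence $x^n\in\{1,\dots,K\}^n$. The labels $y_t$ take values in $\{1,\dots,M\}$. We write $\underline y_j^t$ for the sub-sequence of labels $y_i$ with $i\le t$ and $x_i=j$. Logarithms are natural and $D$ is the Kullback–Leibler divergence, which may equal $+\infty$.

### A. Hypotheses Class Definition

Each $\theta$ in a non-empty set $\Theta$ specifies a random process $p^\theta$ on the labels, with arbitrary memory. For $\underline\theta=(\theta_1,\dots,\theta_K)\in\Theta^K$, the hypothesis is

$$p^{\underline\theta}(y^t|x^t)=\prod_{j=1}^K p^{\theta_j}\big(\underline y_j^t\big),\tag{1}$$

where the empty sequence has probability one. So that priors make sense, $\Theta$ carries a $\sigma$-algebra for which the probability of each string is measurable in $\theta$. Nothing else is assumed about $\Theta$.

### B. Minimax Redundancy Definition

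A learner is a sequence of conditional distributions $q_t(y_t|y^{t-1},x^t)$, $t=1,\dots,n$. Their product is a distribution $q$ on $y^n$, and every distribution on $y^n$ arises in this way. By the chain rule, the cumulative regret is $\ln\big(p^{\underline\theta}(y^n|x^n)/q(y^n)\big)$. Hence the redundancy under a prior $\pi$ on $\Theta^K$ is

$$R(\pi,q)=\int D\big(p^{\underline\theta}\,\|\,q\big)\,\pi(d\underline\theta),\tag{2}$$

and the minimax redundancy is

$$R_{minimax}(x^n)=\inf_q\,\sup_\pi\,R(\pi,q).\tag{3}$$

As in [5], this problem is posed separately for each $x^n$, so both $q$ and $\pi$ may depend on $x^n$.

### C. Main Result

Let $C_j(x^n)=\sup_{\pi_j} I\big(\theta_j;\underline y_j^n\,|\,x^n\big)$, where $\pi_j$ ranges over the priors of $\theta_j$.

*Theorem 1 (Shayovitz and Feder [5]):* For the class (1) and every $x^n$:

1) If $\pi_j^*$ attains $C_j(x^n)$ for each $j$, then (3) is solved by the learner which, when $x_t=j$, predicts

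$$q_t^*(y_t|y^{t-1},x^t)=\int p^{\theta}\big(y_t|\underline y_j^{t-1}\big)\,w(d\theta),\qquad
w(d\theta)=\frac{p^{\theta}\big(\underline y_j^{t-1}\big)\,\pi_j^*(d\theta)}{\int p^{\theta'}\big(\underline y_j^{t-1}\big)\,\pi_j^*(d\theta')}.\tag{4}$$

If the denominator vanishes, the prediction may be arbitrary.

2) Whether or not the capacities are attained, the infimum in (3) is attained and

$$R_{minimax}(x^n)=\sum_{j=1}^K C_j(x^n).\tag{5}$$

### D. Observations

The hypothesis of part 1 is implicit in [5], where the capacities are written as maxima. For discrete priors the integrals in (4) are the sums used there.

The supremum in (3) includes priors under which the $\theta_j$ are correlated or equal. Also, the proof uses the features only through the partition of $\{1,\dots,n\}$ that they induce. It therefore applies unchanged when $x_t$ is replaced by any discrete function $f(x^t)$, such as the state of a finite state machine.

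The prior $\pi_j^*$ need depend on $x^n$ only through the number of occurrences of $j$. This dependence cannot be removed in general. For example, take three deterministic sources that emit $aa$, $ba$ and $bb$. For $x^2=(1,1)$ the minimax learner must be uniform on these three strings, and for $x^2=(1,2)$ it must be uniform on all four strings. Its first prediction thus gives $b$ probability $2/3$ in one case and $1/2$ in the other.

## III. Proof of the Redundancy Capacity Theorem with Side Information

We first bound the redundancy of every learner from below, and then construct a learner that meets the bound. The fixed sequence $x^n$ is dropped from the notation.

### A. Lower Bound on Minimax Redundancy

Consider any measurable family $\{p^\theta\}$ of distributions on a finite set $A$, and define $R$ as in (2). Let $m_\pi=\int p^\theta\,\pi(d\theta)$ be the mixture of a prior $\pi$. The mutual information between the parameter and the data is $I(\pi)=R(\pi,m_\pi)$. Expanding the divergence,

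$$R(\pi,q)=\sum_{a\in A}m_\pi(a)\ln\frac1{q(a)}-\int H(p^\theta)\,\pi(d\theta),$$

where the entropy $H$ lies in $[0,\ln|A|]$. Therefore $I(\pi)\le\ln|A|$, and for every $q$,

$$R(\pi,q)=I(\pi)+D(m_\pi\|q)\ \ge\ I(\pi).\tag{6}$$

We use (6) both for the class (1) and for the law of a single sub-sequence $\underline y_j^n$. In the latter case we write $R_j$ and $I_j$, so that $C_j=\sup I_j<\infty$.

Divergence is additive over products. So if $q(y^n)=\prod_j m_j(\underline y_j^n)$ and $\pi$ is any prior with marginals $\pi_j$, then

$$R(\pi,q)=\sum_{j=1}^K R_j(\pi_j,m_j).\tag{7}$$

Now let $\pi=\pi_1\times\dots\times\pi_K$. By (1), its mixture is $\prod_j m_{\pi_j}$. Hence (6) and (7) give $R(\pi,q)\ge R(\pi,m_\pi)=\sum_j I_j(\pi_j)$ for every learner $q$. Taking the supremum over each $\pi_j$,

$$\sup_\pi R(\pi,q)\ \ge\ \sum_{j=1}^K C_j\qquad\text{for every } q.\tag{8}$$

### B. Upper Bound on Minimax Redundancy

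Fix $j$, and regard each $p^\theta$ as a distribution of $\underline y_j^n$. Choose priors $\mu_2,\mu_3,\dots$ on $\Theta$ with

$$I_j(\mu_k)\ge C_j-k^{-2}.$$

In the setting of part 1, take every $\mu_k$ equal to $\pi_j^*$. The mixtures $m_{\mu_k}$ lie in a finite-dimensional simplex, so along a subsequence they converge to a distribution $m_j$. In the setting of part 1, $m_j=m_{\pi_j^*}$.

Given any $\theta\in\Theta$, move mass $1/k$ to it:

$$\rho_k=\Big(1-\frac1k\Big)\mu_k+\frac1k\,\delta_\theta .$$

We use in turn the definition of $C_j$, the linearity of $R_j$ in the prior, and (6):

$$\begin{aligned}
kC_j\ &\ge\ k\,R_j(\rho_k,m_{\rho_k})\\
&=\ (k-1)\,R_j(\mu_k,m_{\rho_k})+D(p^\theta\|m_{\rho_k})\\
&\ge\ (k-1)\big(C_j-k^{-2}\big)+D(p^\theta\|m_{\rho_k}).
\end{aligned}$$

Thus $D(p^\theta\|m_{\rho_k})\le C_j+1/k$. Along the chosen subsequence, $m_{\rho_k}=(1-\frac1k)m_{\mu_k}+\frac1k p^\theta$ tends to $m_j$. On a finite set, $D(p^\theta\|\cdot)$ is continuous as a function into $[0,\infty]$. Therefore

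$$D(p^\theta\|m_j)\le C_j\qquad\text{for every }\theta\in\Theta.\tag{9}$$

Put $q^*(y^n)=\prod_j m_j(\underline y_j^n)$. By (7) and (9), $R(\pi,q^*)\le\sum_j C_j$ for every prior $\pi$. Together with (8), this shows that $q^*$ is minimax and proves part 2.

For part 1 it remains to write $q^*$ sequentially. Summing out the future labels gives

$$q^*(y^t)=\prod_{j=1}^K\int p^\theta\big(\underline y_j^t\big)\,\pi_j^*(d\theta).$$

Only the factor $j=x_t$ changes from time $t-1$ to time $t$. Hence, whenever $q^*(y^{t-1})>0$,

$$\frac{q^*(y^t)}{q^*(y^{t-1})}=\frac{\int p^\theta\big(y_t|\underline y_j^{t-1}\big)\,p^\theta\big(\underline y_j^{t-1}\big)\,\pi_j^*(d\theta)}{\int p^\theta\big(\underline y_j^{t-1}\big)\,\pi_j^*(d\theta)},$$

which is (4). Predictions made after a history of $q^*$-probability zero do not affect the joint distribution. The learner (4) therefore induces $q^*$, and part 1 follows. ∎

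## IV. Conclusion

For finite labels and a fixed feature sequence, both bounds in the Redundancy Capacity theorem of [5] follow from the best-response inequality (6) and the additivity (7). No compactness or continuity of the parameterization is needed. An optimal learner is a product of limits of Bayes mixtures, and when capacity-achieving priors exist it is the product of their mixtures.
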